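# A Short Proof of the Learning Complexity Bounds in Combinatorial Pure Exploration Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantees of Gabillon et al. [2016] for combinatorial pure exploration in stochastic bandits. We give a short proof of their fixed budget theorem, with the same algorithm, complexity measure and constants. We first write the complexity of an arm in a form that does not mention the optimal set. This yields a one-sided perturbation inequality, which we apply from the true means to the empirical means and then back again. The same form of the complexity gives brief proofs of their other two theorems. A separate refinement improves the constant in the error exponent from 32 to 18.

## 1 Introduction

In a pure exploration bandit problem, a learner samples from unknown distributions and is judged only on its final recommendation. It may be asked to reach a prescribed confidence with few samples (the *fixed confidence* setting, e.g., Even-Dar et al. [2006]), or to err as rarely as possible with a prescribed number of samples (the *fixed budget* setting, e.g., Audibert et al. [2010]).

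Chen et al. [2014] considered the combinatorial problem of finding the most valuable member of a given family of sets of arms. Gabillon et al. [2016] sharpened their bounds by comparing each set with its *complement*, the set that most easily shows it to be suboptimal. Later work has mostly turned to other algorithms. Cao and Krishnamurthy [2017] exploited the size and separation of the family, using gaps measured against the optimal set. Nakamura and Sugiyama [2023] extended the fixed budget method of Chen et al. [2014] to real-valued actions. Huang et al. [2018] gave a fixed confidence algorithm with a compact analysis based on perturbing the means. Finally, Balagopalan et al. [2026] showed how to convert fixed confidence algorithms into fixed budget ones, at the price of a logarithm of the budget in the exponent. None of these works analyzes the fixed budget algorithm of Gabillon et al. [2016], and the original proof of its guarantee is the only one we know.

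That algorithm is delicate because it keeps using its old estimates of arms that it no longer pulls. The original proof uses fifteen auxiliary statements (Propositions 1–6 and 8–12, Lemmas 3–6). It passes to a modified algorithm that accepts or rejects each arm, and it runs a two-part induction with cases according to membership in the optimal set.

In this paper, we prove the theorem from two short lemmas and an induction on one inequality. The main new step is to exchange the roles of the true and the empirical means, so that the hard half of the analysis follows from the easy half. We state the lemmas in Sect. 3, apply them to the algorithms in Sect. 4, and recover the comparison with Chen et al. [2014] in Sect. 5. Appendices A–C contain the whole proof of the fixed budget theorem. The only outside result used is Hoeffding's inequality.

## 2 Problem Formulation

Let $\mathcal K$ be a set of $K$ arms. Arm $i$ produces independent, identically distributed rewards in $[0,1]$ with mean $\mu_i$. Let $\mathcal C\subseteq 2^{\mathcal K}$ be a family of *decision sets* such that every arm lies in some member and is missing from another. We write $U\oplus V$ for the symmetric difference and $\overline d_{U,V}=|U\oplus V|$ for the Hamming distance. For $x\in\mathbb R^K$, let $x_U=\sum_{i\in U}x_i$. The learner seeks $U^*=\arg\max_{U\in\mathcal C}\mu_U$, which we assume to be unique.

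We regard all rewards as drawn in advance, and denote by $\widehat\mu_{i,m}$ the average of the first $m$ rewards of arm $i$. The inequality of Hoeffding [1963] states that
$$\mathbb P\big[|\widehat\mu_{i,m}-\mu_i|>\varepsilon\big]\le 2e^{-2m\varepsilon^2}. \tag{1}$$

## 3 A Symmetric Form of the Learning Complexity

In this section, we state the definitions of Gabillon et al. [2016] for an arbitrary vector $x\in\mathbb R^K$, so that each result covers both true and empirical means. For distinct $U,V\in\mathcal C$, let
$$G^x_{V,U}=\frac{x_V-x_U}{\overline d_{U,V}},\qquad s^x(U)=\max\Big\{0,\ \max_{V\ne U}G^x_{V,U}\Big\}.$$
We call $s^x(U)$ the *slope* at $U$. It vanishes exactly when $U$ maximizes $x_U$. Fix one maximizer $U^x$.

**Definition 1.** *The complement $\mathsf C^x_U$ of a set $U\ne U^x$ is a set $V\neq U$ with $G^x_{V,U}=s^x(U)$. If $U$ has the same value as $U^x$, we take $\mathsf C^x_U=U^x$. The simplicity of arm $i$ is*
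$$G^x_i=\min\big\{s^x(U):\ U\ne U^x,\ i\in U\oplus \mathsf C^x_U\big\}. \tag{2}$$

The second sentence covers ties for the best empirical value, which the original definition leaves unspecified. All other ties may be broken by any rule, including the original one.

We drop the superscript when $x=\mu$. Since $U^*$ is unique, every $G_i$ is positive. Writing $G_{(1)}\ge\dots\ge G_{(K)}$ for the sorted simplicities, the complexities of Gabillon et al. [2016] are
$$H_i=G_i^{-2},\qquad H=\sum_{i\in\mathcal K}H_i,\qquad \overline H=\max_{1\le k\le K}\frac{K+1-k}{G_{(k)}^2}.$$

The first lemma removes the complements and the optimal set from (2).

**Lemma 1.** *Let $x\in\mathbb R^K$.*

*(a) If $G^x_{V,U}=s^x(U)$, then $s^x(V)\le s^x(U)$.*

*(b) For every arm $i$, the set in (2) is nonempty, and*
$$G^x_i=\min_{U,V\in\mathcal C:\ i\in U\oplus V}\ \max\{s^x(U),s^x(V)\}. \tag{3}$$

The proof is in Appendix A. Part (a) corresponds to Proposition 4 of Gabillon et al. [2016]. Part (b) is a symmetric version of their Lemma 3, and we use their idea of iterating complements. The advantage of (3) is that its minimum ranges over the same pairs for every $x$. A comparison of slopes therefore passes directly to simplicities, even when the two vectors have different optimal sets.

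**Lemma 2.** *Let $0<c<1$ and $g>0$, and let $x,y\in\mathbb R^K$ satisfy*
$$|y_j-x_j|\le c\max\{G^x_j,g\}\quad\text{for all } j\in\mathcal K. \tag{4}$$

*(a) If $s^x(U)\ge g$, then $s^y(U)\ge(1-c)\,s^x(U)$.*

*(b) If $G^x_i\ge g$, then $G^y_i\ge(1-c)\,G^x_i$.*

The proof is in Appendix B. The calculation for (a) is the one behind Proposition 8 of Gabillon et al. [2016]. Here it is stated for arbitrary vectors, which lets us take $x$ to be the empirical means.

## 4 Analysis of the Learning Algorithms

In this section, we recall the two algorithms of Gabillon et al. [2016] and derive their guarantees from the lemmas above.

### 4.1 Fixed Budget

The algorithm in Figure 1 follows the Successive Rejects scheme of Audibert et al. [2010]. Given a budget $n>K$, set $n_0=0$ and
$$n_k=\left\lceil\frac{n-K}{\overline{\log}(K)\,(K+1-k)}\right\rceil,\qquad \overline{\log}(K)=\sum_{i=1}^K\frac1i .$$
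The total number of pulls is $\sum_{k=1}^K n_k\le n$.

> Start with all arms active.
>
> **For** $k=1,\dots,K$:
> 1. Pull every active arm $n_k-n_{k-1}$ times.
> 2. Let $\widehat\mu$ be the current empirical means of all $K$ arms, and let $\widehat G_i=G_i^{\widehat\mu}$.
> 3. Deactivate an active arm $j_k$ with the largest $\widehat G_i$.
>
> **Return** a set $\widehat U^*(n)\in\mathcal C$ maximizing $\widehat\mu_U$.

*Figure 1: The fixed budget algorithm of Gabillon et al. [2016].*

**Theorem 1** (Gabillon et al. [2016], Theorem 1). *The algorithm in Figure 1 satisfies*
$$\mathbb P\big[\widehat U^*(n)\ne U^*\big]\le 2K^2\exp\left(-\frac{n-K}{32\,\overline{\log}(K)\,\overline H}\right).$$

The minus sign is missing from the original statement, but it appears in the original proof.

Appendix C gives the proof, with the same concentration event as the original. Let $\varepsilon=G_{(k)}/8$ be the accuracy reached in phase $k$. Some active arm has true simplicity at least $8\varepsilon$. By Lemma 2 its empirical simplicity is at least $6\varepsilon$, and hence so is that of $j_k$. By Lemma 2 in the opposite direction, $j_k$ has true simplicity at least $4\varepsilon$. Thus every arm is deactivated with an error of at most a quarter of its simplicity, which is enough to identify $U^*$. The induction never asks whether an arm belongs to $U^*$.

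One further argument, given in Appendix F and not needed for Theorem 1, improves the exponent.

**Proposition 1.** *Theorem 1 remains true with $18$ in place of $32$.*

### 4.2 Fixed Confidence

Fix $\delta\in(0,1)$. After $t$ pulls, let $T_i(t)$ be the number of pulls of arm $i$ and let $\widehat\mu$ be the empirical means. Define
$$\beta_i=\sqrt{\frac{\log(4Kt^2/\delta)}{2T_i(t)}},\qquad G^+_{V,U}=\frac{\widehat\mu_V-\widehat\mu_U+\sum_{i\in U\oplus V}\beta_i}{\overline d_{U,V}},\qquad s^+(U)=\max_{V\ne U}G^+_{V,U}.$$
The algorithm in Figure 2 maintains the two families
$$\mathcal U=\{U: G^+_{U,V}>0\ \ \forall V\ne U\},\qquad \mathcal U'=\{U: G^+_{U,V}>-s^+(U)/2\ \ \forall V\ne U\}.$$

> Pull every arm once.
>
> **While** $|\mathcal U|>1$:
> 1. Choose $U\in\mathcal U'$ and $V\in\mathcal C\setminus\{U\}$ maximizing $G^+_{V,U}$.
> 2. Of $U\setminus V$ and $V\setminus U$, take the one with the larger sum of the $\beta_i$.
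> 3. Pull its arm $I$ with the largest $\beta_i$, and update $\mathcal U$ and $\mathcal U'$.
>
> **Return** the remaining member of $\mathcal U$.

*Figure 2: The fixed confidence algorithm of Gabillon et al. [2016].*

**Theorem 2** (Gabillon et al. [2016], Theorem 2). *With probability at least $1-\delta$, the algorithm in Figure 2 returns $U^*$ after $O(H\log(HK/\delta))$ pulls.*

The proof is in Appendix D. It keeps the original plan, which compares $G_I$ with $\beta_I$ using a corner of the confidence box. Lemma 1 removes the cases according to which sets contain $I$.

## 5 Comparison of Learning Complexities

In this section, we compare $H_i$ with the complexity of Chen et al. [2014]. An *exchange class* is a family of pairs $(b_+,b_-)$ of disjoint sets of arms with the following property. Whenever $U,V\in\mathcal C$ and $i\in U\setminus V$, some pair in the family satisfies
$$i\in b_-\subseteq U\setminus V,\qquad b_+\subseteq V\setminus U,\qquad U\oplus D\in\mathcal C,\qquad V\oplus D\in\mathcal C,$$
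where $D=b_+\cup b_-$. The width of the class is the largest $|D|$ among its pairs, and $\operatorname{width}(\mathcal C)$ is the least width of an exchange class. Set
$$\Delta_i^\odot=\min_{W\in\mathcal C:\ i\in W\oplus U^*}(\mu_{U^*}-\mu_W),\qquad H_i^\odot=\frac{\operatorname{width}(\mathcal C)^2}{(\Delta_i^\odot)^2}.$$

**Theorem 3** (Gabillon et al. [2016], Theorem 3). *Every arm satisfies $H_i\le H_i^\odot$.*

The proof (Appendix E) applies a single exchange to a set supplied by (3).

## 6 Discussion

The slope has a geometric meaning. Raising the coordinates of $x$ in $U$ by $r$ and lowering the others by $r$ makes $U$ optimal exactly when $r\ge s^x(U)$, for $r\ge 0$. No other perturbation of the same sup-norm favors $U$ more. So $s^x(U)$ is the least perturbation that makes $U$ optimal, a fact known in inverse optimization (see Bérczi et al. [2023]).

By (3), $G_i$ is then the distance from $\mu$ to the nearest vector with an optimal set that disagrees with $U^*$ on arm $i$. Apart from the range of the means and the treatment of ties, this is the consistent optimality radius of Huang et al. [2018]. Sublevel sets of the slope also appear, in convex form, as the version spaces of Cao and Krishnamurthy [2017].

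The induction in Appendix C uses the combinatorial structure only through Lemma 2(b). It therefore applies to any other notion of simplicity with that property. We do not know whether the constant 18 is the best possible for this algorithm.

## References

J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. In *Conference on Learning Theory*, pages 41–53, 2010.

K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.

K. Bérczi, L. M. Mendoza-Cadena, and K. Varga. Newton-type algorithms for inverse optimization I: weighted bottleneck Hamming distance and $\ell_\infty$-norm objectives. arXiv:2302.13411, 2023.

T. Cao and A. Krishnamurthy. Disagreement-based combinatorial pure exploration: sample complexity bounds and an efficient algorithm. arXiv:1711.08018, 2017.

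S. Chen, T. Lin, I. King, M. Lyu, and W. Chen. Combinatorial pure exploration of multi-armed bandits. In *Advances in Neural Information Processing Systems 27*, pages 379–387, 2014.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

V. Gabillon, A. Lazaric, M. Ghavamzadeh, R. Ortner, and P. Bartlett. Improved learning complexity in combinatorial pure exploration bandits. In *Artificial Intelligence and Statistics*, PMLR 51:1004–1012, 2016.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

W. Huang, J. Ok, L. Li, and W. Chen. Combinatorial pure exploration with continuous and separable reward functions and its applications. In *International Joint Conference on Artificial Intelligence*, 2018. Extended version: arXiv:1805.01685.

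S. Nakamura and M. Sugiyama. Fixed-budget real-valued combinatorial pure exploration of multi-armed bandit. arXiv:2310.15681, 2023.

## A Proof of Lemma 1

(a) For every $W\in\mathcal C$, the triangle inequality gives
$$x_W-x_V=(x_W-x_U)-(x_V-x_U)\le s^x(U)\big(\overline d_{U,W}-\overline d_{U,V}\big)\le s^x(U)\,\overline d_{V,W}.$$

(b) Let $i\in U\oplus V$. One of the two sets, say $U$, disagrees with $U^x$ on $i$. Starting from $U$, take complements repeatedly. Each step increases the value or lands on $U^x$, so the sequence reaches $U^x$. Hence some term $W$ has $i\in W\oplus\mathsf C^x_W$, and (a) gives $G^x_i\le s^x(W)\le s^x(U)$. This proves "$\le$" in (3). If $U$ attains the minimum in (2), then by (a) the pair $(U,\mathsf C^x_U)$ gives equality. $\square$

## B Proof of Lemma 2

(a) Let $V=\mathsf C^x_U$. By (2), every $j\in U\oplus V$ has $G^x_j\le s^x(U)$, so (4) gives $|y_j-x_j|\le c\,s^x(U)$. Therefore
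$$s^y(U)\ \ge\ G^y_{V,U}\ \ge\ G^x_{V,U}-c\,s^x(U)\ =\ (1-c)\,s^x(U).$$

(b) By (3) for $x$, every pair $U,V$ with $i\in U\oplus V$ has a member whose $x$-slope is at least $G^x_i\ge g$. By (a), the $y$-slope of that member is at least $(1-c)G^x_i$. Now use (3) for $y$. $\square$

## C Fixed Budget Results: Proof of Theorem 1

Let $\varepsilon_k=G_{(k)}/8$, which is nonincreasing in $k$. Let $\xi$ be the event that $|\widehat\mu_{i,n_k}-\mu_i|\le\varepsilon_k$ for all arms $i$ and all phases $k$. By (1) and the definitions of $n_k$ and $\overline H$,
$$\mathbb P[\xi^c]\le 2K\sum_{k=1}^K\exp\left(-\frac{n_kG_{(k)}^2}{32}\right)\le 2K^2\exp\left(-\frac{n-K}{32\,\overline{\log}(K)\,\overline H}\right).$$
Assume that $\xi$ holds. We show by induction on $k$ that
$$G_{j_k}\ge4\varepsilon_k. \tag{5}$$

Suppose that (5) holds for all earlier phases, and consider the errors $|\widehat\mu_j-\mu_j|$ after the pulls of phase $k$. An active arm has error at most $\varepsilon_k$. An arm $j$ deactivated in phase $l<k$ has $G_j\ge4\varepsilon_l\ge4\varepsilon_k$, and its error is at most $\varepsilon_l\le G_j/4$. So Lemma 2 applies with $(x,y,c,g)=(\mu,\widehat\mu,\frac14,4\varepsilon_k)$ and gives
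$$\widehat G_i\ge\tfrac34G_i\qquad\text{whenever } G_i\ge4\varepsilon_k. \tag{6}$$

By (6), the error of each deactivated arm $j$ is at most $G_j/4\le\widehat G_j/3$. So Lemma 2 also applies with $(x,y,c,g)=(\widehat\mu,\mu,\frac13,3\varepsilon_k)$ and gives
$$G_i\ge\tfrac23\widehat G_i\qquad\text{whenever } \widehat G_i\ge3\varepsilon_k. \tag{7}$$

Only $k-1$ arms have been deactivated, so some active arm $a$ has $G_a\ge G_{(k)}=8\varepsilon_k$. The choice of $j_k$ and (6) give $\widehat G_{j_k}\ge\widehat G_a\ge6\varepsilon_k$. Then (7) gives (5).

By (5), the final estimates satisfy $|\widehat\mu_j-\mu_j|\le G_j/4$ for every arm $j$. For any $U\ne U^*$, Lemma 2(a) with $(x,y,c,g)=(\mu,\widehat\mu,\frac14,s(U))$ gives $s^{\widehat\mu}(U)>0$. So $U$ does not maximize the empirical value, and the algorithm returns $U^*$. $\square$

The rewards enter this proof only through (1), so it also covers sub-Gaussian arms satisfying (1).

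## D Fixed Confidence Results: Proof of Theorem 2

By (1), the bounds $|\widehat\mu_{i,m}-\mu_i|\le\sqrt{\log(4Km^2/\delta)/(2m)}$ hold for all $i$ and $m$, except with probability at most $\sum_m\delta/(2m^2)<\delta$. Assume that they hold. Since $T_i(t)\le t$, we always have $|\widehat\mu_i-\mu_i|\le\beta_i$, and hence $G^+_{V,U}\ge G_{V,U}$ for all pairs. Thus $U^*\in\mathcal U$ at all times, and the algorithm is correct if it stops.

Suppose that $|\mathcal U|>1$. For every $W\in\mathcal C$, the family $\mathcal U$ has a member other than $W$, so $s^+(W)>0$. It follows that $s(W)\le s^+(W)$, and that $\mathcal U\subseteq\mathcal U'$, so the next step is well defined. Let $U,V,I$ be the choices made in this step, and let $\Gamma=G^+_{V,U}=s^+(U)$.

We claim that $s^+(V)\le2\Gamma$. If $V\in\mathcal U'$, the choice of $U$ gives $s^+(V)\le\Gamma$. Otherwise some $Z\ne V$ has $G^+_{V,Z}\le-s^+(V)/2$. Put $x_j=\widehat\mu_j-\beta_j$ for $j\in U$ and $x_j=\widehat\mu_j+\beta_j$ for $j\notin U$. Then $G^x_{W,U}=G^+_{W,U}$ for all $W\ne U$, so $G^x_{V,U}=s^x(U)=\Gamma$. Lemma 1(a) gives
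$$\Gamma\ge s^x(V)\ge-G^x_{V,Z}\ge-G^+_{V,Z}\ge s^+(V)/2,$$
which proves the claim. Since $I\in U\oplus V$, (3) now gives $G_I\le2\Gamma$.

On the other hand, $U\in\mathcal U'$ and the choice of $I$ imply
$$\frac\Gamma2<G^+_{V,U}+G^+_{U,V}=\frac{2}{\overline d_{U,V}}\sum_{j\in U\oplus V}\beta_j\le4\beta_I.$$
Hence $G_I<16\beta_I$, that is, $T_I(t)<128H_I\log(4Kt^2/\delta)$. Applying this to the latest pull of each arm and summing, we find that every time $t$ reached by the algorithm satisfies
$$t\le K+128H\log(4Kt^2/\delta)\le129H\log(4Kt^2/\delta).$$
Here $K\le H$ because each $G_i\le1$. Finally, $\log t\le t/(516H)+\log(516H)$ yields
$$t\le258H\log(4K/\delta)+516H\log(516H). \qquad\square$$

## E Proof of Theorem 3

Take a pair attaining the minimum in (3). One of its members, say $U$, satisfies $i\in U\oplus U^*$ and $s(U)\le G_i$. Apply an exchange class of least width to $U$ and $U^*$, with the set containing $i$ taken first. We obtain a set $D$ with $i\in D\subseteq U\oplus U^*$ and $|D|\le\operatorname{width}(\mathcal C)$, such that $U\oplus D$ and $U^*\oplus D$ lie in $\mathcal C$. Since $U$ and $U^*$ disagree on every arm of $D$,
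$$G_i\ge s(U)\ge\frac{\mu_{U\oplus D}-\mu_U}{|D|}=\frac{\mu_{U^*}-\mu_{U^*\oplus D}}{|D|}\ge\frac{\Delta_i^\odot}{\operatorname{width}(\mathcal C)}. \qquad\square$$

## F Proof of Proposition 1

We first show that, under the hypotheses of Lemma 2,
$$G^x_i<g\quad\Longrightarrow\quad G^y_i<(1+c)g. \tag{8}$$
By (3), it suffices to prove that $r=s^x(U)<g$ implies $s^y(U)\le r+cg$. We splice two vectors, a device used by Huang et al. [2018]. Let $A=\{j:G^x_j<g\}$ and
$$z_j=\begin{cases}x_j+r&\text{if } j\in A\cap U,\\ x_j-r&\text{if } j\in A\setminus U,\\ y_j&\text{if } j\notin A.\end{cases}$$
The pair $(x,z)$ satisfies (4) with $\max\{c,r/g\}<1$ in place of $c$. By Lemma 2(a), a set $W$ maximizing $z_W$ has $s^x(W)<g$. Then (3) gives $U\oplus W\subseteq A$, and therefore
$$z_W-z_U=x_W-x_U-r\,\overline d_{U,W}\le0.$$
Thus $U$ is optimal for $z$, so $s^y(U)\le\|y-z\|_\infty\le r+cg$. This proves (8).

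Now define $\xi$ as in Appendix C with $\varepsilon_k=G_{(k)}/6$, which changes $32$ to $18$ in the bound on $\mathbb P[\xi^c]$. On $\xi$, we show by induction that $G_{j_k}\ge2\varepsilon_k$. The induction hypothesis gives (4) with $(x,y,c,g)=(\mu,\widehat\mu,\frac12,2\varepsilon_k)$. Some active arm $a$ has $G_a\ge6\varepsilon_k$, so Lemma 2(b) gives $\widehat G_{j_k}\ge\widehat G_a\ge3\varepsilon_k$. By (8), $G_{j_k}\ge2\varepsilon_k$.

The final error of each arm $j$ is therefore at most $G_j/2$. As in Appendix C, Lemma 2(a) with $c=\frac12$ shows that the algorithm returns $U^*$. $\square$
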